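# Rates and limit laws for the smoothed maximum likelihood estimate of the incubation time density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimate of the incubation time density obtained by smoothing the nonparametric maximum likelihood estimator (MLE). For uniformly distributed exposure times, Groeneboom (2020) states that this estimate is asymptotically normal at rate $n^{2/7}$. We show that this limit is degenerate and that the right rate is $n^{1/3}$.

More generally, if the exposure time density behaves like $e^{\alpha-1}$ as $e\downarrow0$, the rate is $n^{2/(5+\alpha)}$ for $1\le\alpha<2$, $(n\log n)^{2/7}$ for $\alpha=2$, and $n^{2/7}$ for $\alpha>2$. In each case we prove asymptotic normality with an explicit variance, and a minimax lower bound of the same order. For $\alpha\ne2$ we also obtain the Gumbel limit of the maximal deviation, which leads to simultaneous confidence bands.

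## 1 Introduction

In the model used by Backer et al. (2020) for travelers from Wuhan, a person is exposed during an interval $[0,E]$ and is infected at a time $V$ which, given $E$, is uniform on $[0,E]$. Symptoms start at time $S=V+W$. The incubation time $W$ is independent of $(E,V)$ and has distribution function $G_0$ and density $g_0$. We observe $n$ independent copies of $(E,S)$. The MLE $\hat G_n$ is any maximizer of
$$\sum_{i=1}^n\log\{G(S_i)-G(S_i-E_i)\}$$
over distribution functions on $(0,\infty)$, and the density is estimated by
$$\tilde g_{nh}(t)=\int K_h(t-y)\,d\hat G_n(y),\qquad K_h(x)=h^{-1}K(x/h).$$

Theorem 1 of Groeneboom (2020) concerns the case where $E$ is uniform on $[0,M]$, $G_0$ is a truncated Weibull distribution and $h\sim cn^{-1/7}$. It states, with a sketch of proof, that $n^{2/7}\{\tilde g_{nh}(t)-K_h*g_0(t)\}$ has a normal limit. The variance is defined as a limit involving the solution of an integral equation.

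The closest later work is Groeneboom (2024), where $E$ stays away from zero. It gives the Chernoff limit of the MLE and normal limits for smoothed versions of it, with variances again defined through integral equations. Explicit variances for the density estimate, with the normalization $(nh^3)^{1/2}$, are available for constant $E$ (Groeneboom and Jongbloed, 2003, 2025) and for current status data (Groeneboom et al., 2010).

Short exposure times change the problem. If $P(E\le h)$ is of order $h^\alpha$, about $nh^{1+\alpha}$ observations locate $W$ within distance $h$ of $t$. For $\alpha<2$ this exceeds the effective sample size $nh^3$ of the results just mentioned. We prove the following.

1. The estimate is asymptotically normal for every $\alpha\ge1$, with an explicit variance whose order changes at $\alpha=2$. For uniform exposure times this holds for all bandwidths $n^{-\beta}$ with $0<\beta<1/2$.
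2. For $\alpha\neq2$, its maximal deviation over an interval has a Gumbel limit.
3. The resulting pointwise rates cannot be improved, although the MLE is computed without knowledge of $\alpha$.

The starting point of the proof is smooth functional theory, as described in Groeneboom and Jongbloed (2014). Instead of solving the integral equation at $\hat G_n$, we solve it approximately at $G_0$, by the classical device of freezing coefficients. The main step is a bound on the supremum distance between $\hat G_n$ and $G_0$. It uses the level set method of De Giorgi (1957) in an estimate that improves on iteration. This type of iteration, and the notation $\prec$ below, are borrowed from random matrix theory (Erdős et al., 2013). The maximal deviation result follows the pattern of Bickel and Rosenblatt (1973). The proofs are in the Appendix.

## 2 The continuous model

We use the following conditions.

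**(A)** $E$ has density $f_E(e)=e^{\alpha-1}\ell(e)$ on $(0,M]$, where $\alpha\ge1$ and $\ell\in C^2[0,M]$. If $\alpha\le2$, then $\ell(0)>0$.

**(B)** $G_0$ has support $[0,M_1]$, and $P(E>M_1)>0$. The density $g_0$ is bounded, positive and twice continuously differentiable on $(0,M_1)$. With $d(x)=\min(x,M_1-x)$, there is a constant $C$ such that
$$|g_0'(x)|\le Cg_0(x)/d(x),\qquad G_0(x)\{1-G_0(x)\}\le C\,d(x)g_0(x).$$

**(K)** $K$ is a symmetric probability density, vanishing outside $[-1,1]$, with a Lipschitz second derivative on $\mathbb R$.

The case $\alpha>2$ includes $C^2$ exposure densities that vanish near zero. Condition (B) allows $g_0$ to vanish like a power at either endpoint.

Put $a=\min(\alpha,2)$. We take bandwidths $h=h_n$ such that, for some $\tau>0$,
$$n^{-1/(1+a)+\tau}\le h\le n^{-(a-1)/(a+1)^2-\tau}.\tag{1}$$
Let $N_n=nh^{1+a}$ if $\alpha\ne2$, and $N_n=nh^3\log(1/h)$ if $\alpha=2$. With $\hat K(\xi)=\int \exp(-i\xi x)K(x)\,dx$, define
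$$\sigma^2(t)=\begin{cases}\dfrac{g_0(t)}{\ell(0)}\,\dfrac{\Gamma(3-\alpha)\sin(\pi\alpha/2)}{2\pi^2}\displaystyle\int|\xi|^\alpha\hat K(\xi)^2\,d\xi,&1\le\alpha<2,\\[3mm]
\dfrac{g_0(t)}{2\ell(0)}\displaystyle\int K'(x)^2\,dx,&\alpha=2,\\[3mm]
\dfrac1{c_E(t)}\displaystyle\int K'(x)^2\,dx,&\alpha>2.\end{cases}$$
Here
$$c_E(t)=\int_0^M\left\{\frac1{G_0(t)-G_0(t-e)}+\frac1{G_0(t+e)-G_0(t)}\right\}\frac{f_E(e)}e\,de$$
is the constant in Theorem 4.1 of Groeneboom (2024). It is finite exactly when $\alpha>2$.

**Theorem 1.** *Assume (A), (B), (K) and (1), and let*
$$X_n(t)=\sqrt{N_n}\,\{\tilde g_{nh}(t)-K_h*g_0(t)\}/\sigma(t).$$

*(i) For each $t\in(0,M_1)$, $X_n(t)\stackrel{\mathcal D}{\to}N(0,1)$.*

*(ii) Let $\alpha\ne2$, and let $J\subset(0,M_1)$ be a compact interval of length $|J|>0$. Put*
$$\lambda_K=\frac{\int|\xi|^{a+2}\hat K(\xi)^2d\xi}{\int|\xi|^{a}\hat K(\xi)^2d\xi},\qquad a_n=\sqrt{2\log(|J|/h)},\qquad b_n=a_n+\frac1{a_n}\log\frac{\sqrt{\lambda_K}}{2\pi}.$$
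*Then, for every real $x$,*
$$P\Big\{a_n\Big(\sup_{t\in J}|X_n(t)|-b_n\Big)\le x\Big\}\to\exp\{-2\exp(-x)\}.$$

The exponent $1/(1+a)$ in (1) is sharp. Indeed $\tilde g_{nh}\ge0$, so if $N_n\to0$, then $X_n(t)\ge-o(1)$ and (i) fails.

The bias is
$$K_h*g_0(t)-g_0(t)=\tfrac12h^2g_0''(t)\int x^2K(x)\,dx+o(h^2).\tag{2}$$
Bandwidths with $h^4N_n\asymp1$ satisfy (1). They give an error of order $s_n$, where $s_n=n^{-2/(5+a)}$ for $\alpha\ne2$ and $s_n=(n\log n)^{-2/7}$ for $\alpha=2$. No estimator does better over a neighborhood of $g_0$.

**Theorem 2.** *Assume (A) and (B), and let $t\in(0,M_1)$ and $\eta>0$. There is a $c>0$ such that*
$$\liminf_{n\to\infty}\,\inf_{T_n}\,\sup_gP_g\{|T_n-g(t)|\ge cs_n\}\ge\tfrac14 .$$
*The infimum is over all estimators, and the supremum is over densities $g$ satisfying (B) and $\|g-g_0\|_{C^2}\le\eta$.*

## 3 Uniformly distributed exposure times

The model of Groeneboom (2020) satisfies (A) with $\alpha=1$ and $\ell=1/M$, where $M=30$. Its Weibull density, with shape parameter about $3.035$ and truncated at $M_1=20$, satisfies (B). Its triweight kernel $K(x)=\frac{35}{32}(1-x^2)_+^3$ satisfies (K).

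**Corollary 1.** *Let $E$ be uniform on $[0,M]$, assume (B), and let $K$ be the triweight kernel. Then*
$$\sigma^2(t)=\frac{49\,Mg_0(t)}{12\pi^2},\qquad\lambda_K=\frac{15}2 .$$

*(i) If $h\sim cn^{-1/7}$, then $n^{5/14}\{\tilde g_{nh}(t)-K_h*g_0(t)\}\stackrel{\mathcal D}\to N(0,\sigma^2(t)/c^2)$. With the normalization $n^{2/7}$ the limit is therefore zero.*

*(ii) If $h\sim cn^{-1/6}$, then $n^{1/3}\{\tilde g_{nh}(t)-g_0(t)\}\stackrel{\mathcal D}\to N(c^2g_0''(t)/18,\ \sigma^2(t)/c^2)$.*

*(iii) If $h=n^{-\beta}$ with $1/6<\beta<1/2$, the band*
$$\tilde g_{nh}(t)\pm\Big(b_n+\frac x{a_n}\Big)\frac7{\pi h}\sqrt{\frac{M\tilde g_{nh}(t)}{12n}},\qquad t\in J,$$
*contains $g_0$ on all of $J$ with probability tending to $\exp\{-2\exp(-x)\}$.*

## 4 Concluding remarks

Under (A), the rate $n^{2/7}$ is the right one exactly when $E^{-2}$ has finite expectation. For $\alpha<2$ the operator in the integral equation behaves like a fractional derivative of order $2-\alpha$, and the asymptotic variance depends on the exposure distribution only through its behavior at zero.

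We have not treated the endpoints of the support, unbounded exposure densities, or the maximal deviation for $\alpha=2$. For $\alpha>1$ we do not claim that the upper bound in (1) is necessary.

## 5 Appendix

### 5.1 Notation and elementary facts

Put
$$D=\hat G_n-G_0,\qquad\delta=n^{-1/(1+a)},\qquad q(e)=f_E(e)/e .$$
Thus $1/n=\delta^{1+a}$ and $\delta^a\le n^{-1/2}\le\delta$. The letters $J,J',J_1,\dots$ denote fixed compact subintervals of $(0,M_1)$, and $J'\Subset J$ means that $J'$ lies in the interior of $J$. Constants, including those implied by $\lesssim$, may depend on these intervals, the kernel and the model. We fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

We identify an observation with the interval $I=(s-e,s]$, which contains $W$. For a function $\phi$ we write $\phi(I)=\phi(s)-\phi(s-e)$. With $d\mu(I)=q(e)\,ds\,de$, the law $P_0$ of $I$ satisfies
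$$dP_0(I)=G_0(I)\,d\mu(I),\qquad\text{and}\qquad\int1_I(x)\,d\mu(I)=1 .$$
The joint density of the two endpoints is $O(e^{a-1})$, and $G_0(I)\asymp e$ if an endpoint lies in $J$. Integrals with respect to $\mu$ are taken over $\{G_0(I)>0\}$.

Moving mass from $(M_1,\infty)$ to $M_1$ does not decrease the likelihood, so we may assume $\hat G_n(M_1)=1$. Let $\mathbb P_n$ be the empirical measure. Differentiating the log likelihood gives, for every distribution function $G$ on $(0,\infty)$ and every bounded $b$,
$$\mathbb P_n\frac{G(I)}{\hat G_n(I)}\le1,\qquad\mathbb P_n\frac{\int_Ib\,d\hat G_n}{\hat G_n(I)}=\int b\,d\hat G_n.\tag{3}$$

Let $\phi$ have compact support in $(0,M_1)$ and a Lipschitz derivative. Its score $\theta_\phi(I)=\phi(I)/G_0(I)$ has mean zero. For bounded $\psi$ vanishing outside $(0,M_1)$, Fubini's theorem, first applied to $e$ bounded away from zero, gives
$$\mathcal E(\psi,\phi):=\int\psi(I)\theta_\phi(I)\,d\mu=\int_0^{M_1}\psi\,L\phi\,dx,$$
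where
$$L\phi(x)=\mathrm{p.v.}\!\int\{\phi(x)-\phi(y)\}\kappa(x,y)\,dy,\qquad\kappa(x,y)=\frac{q(|x-y|)}{|G_0(x)-G_0(y)|}.$$
Up to sign, $L$ is the operator in the integral equation of Groeneboom (2020).

An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-p})$ for every $p$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\tau>0$ we have $|X|\le n^\tau Y$ w.h.p., uniformly in the deterministic parameters involved. This relation absorbs logarithms and is preserved under sums and maxima of polynomially many terms.

For deterministic $F$, Bernstein's inequality gives
$$(\mathbb P_n-P_0)F\prec(P_0F^2/n)^{1/2}+\|F\|_\infty/n,\qquad\mathbb P_n|F|\prec P_0|F|+\|F\|_\infty/n.\tag{4}$$
We also use (4) simultaneously for all values of real parameters $x$ that enter through $1_I(x)$ and through Lipschitz factors. This follows by using a grid of mesh $n^{-10}$, since each cell of that grid contains $O_\prec(1)$ observed endpoints.

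Finally, let $v$ be right-continuous, of bounded variation and of compact support. Partition the line into cells $\Pi$ of length $\varepsilon$. Comparing a function $Z$ with its piecewise linear interpolant, and integrating the latter by parts, we get
$$\Big|\int Z\,dv\Big|\le\sum_\Pi\operatorname{osc}_{\bar\Pi}Z\,\Big\{\int_\Pi|dv|+\frac1\varepsilon\int_\Pi|v|\,dx\Big\}.\tag{5}$$

### 5.2 Smooth functionals have bounded scores

Write $\bar b(I)=\int_Ib\,dG_0/G_0(I)$.

**Lemma 1.** *Let $k\in C[0,M_1]\cap C^2(0,M_1)$ satisfy $|k'|,|k''|\le1$ and $\int k\,dG_0=0$. There is a function $b$ with $|b|\le C$, $\int b\,dG_0=0$ and*
$$\int1_I(x)\,\bar b(I)\,d\mu=k(x),\qquad x\in[0,M_1].$$
*The constant $C$ does not depend on $k$.*

*Proof. Step 1: regularization.* For $\lambda\in(0,1)$, let $q_\lambda(e)=\ell(e)(e+\lambda)^{\alpha-2}$ if $\alpha\le2$, and $q_\lambda=q$ otherwise. Put
$$A_\lambda b(x)=\iint1_I(x)\,\bar b(I)\,q_\lambda(e)\,ds\,de .$$
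Since $q_\lambda$ is integrable, $A_\lambda$ maps bounded sets to uniformly Lipschitz sets, so it is compact on $C[0,M_1]$. Moreover $\int bA_\lambda b\,dG_0=\iint\bar b(I)^2G_0(I)q_\lambda\,ds\,de\ge0$. By the Fredholm alternative, the equation $\lambda b+A_\lambda b=k$ has a continuous solution $b$. Integrating the equation gives $\int b\,dG_0=0$.

Put $I_+=(x,x+e]$, $I_-=(x-e,x]$ and $\theta_\pm(x,e)=\bar b(I_\pm)$. The equation shows that $b\in C^1(0,M_1)$, with
$$\lambda b'(x)+\int_0^M(\theta_+-\theta_-)\,q_\lambda\,de=k'(x).\tag{6}$$
Hence $\partial_x\theta_\pm$ is bounded, locally in $x$ and uniformly in $e$. So $b\in C^2(0,M_1)$, and differentiation gives
$$\lambda b''(x)+\sum_\pm\int_0^M\Big\{\partial_e\theta_\pm+\frac{g_0(x)}{G_0(I_\pm)}\big(\theta_\pm-b(x)\big)\Big\}q_\lambda\,de=k''(x).\tag{7}$$
We bound $b$ uniformly in $\lambda$, using that $c_0=\inf_\lambda\int_{M_1}^Mq_\lambda\,de>0$.

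*Step 2: the primitive.* Let $\phi(x)=\int_0^xb\,dG_0$ and $C_1=2/c_0$. For $b_1=C_1(1-2G_0)$ the corresponding primitive is $\phi_1=C_1G_0(1-G_0)$, and
$$\theta_+-\theta_-=-C_1\{G_0(x+e)-G_0(x-e)\}.$$
So the left side of (6) is at most $-2$ for $b_1$.

Suppose that $\phi-\phi_1$ has a positive maximum at $x$. For $b-b_1$, the derivative at $x$ is then nonpositive and $\theta_+\le0\le\theta_-$. This gives $k'(x)\le-2$, a contradiction. Arguing in the same way for $-\phi$, we get $|\phi|\le C_1G_0(1-G_0)$. In particular $|b|\le C_1$ at $0$ and at $M_1$.

Fix a small $\eta\in(0,\frac12)$ and put $e_0=\eta d(x)$. By (B), $g_0\asymp g_0(x)$ within distance $d(x)/2$ of $x$, and $G_0(I_\pm)\gtrsim\eta G_0(x)\{1-G_0(x)\}$ for $e\ge e_0$. Also, $G_0(1-G_0)$ changes by at most $G_0(I_\pm)$ across $I_\pm$. Therefore $|\theta_\pm|\le C_2/\eta$ for $e\ge e_0$.

*Step 3: the maximum of $b$.* Let $B=\|b\|_\infty$. We may assume that $B\ge2C_2/\eta$ and, changing the sign if necessary, that $b(x)=B$ at an interior point $x$. Then $b''(x)\le0$ and $\theta_\pm\le B$. Integration by parts in (7) yields
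$$-1\le\sum_\pm\Big[q_\lambda(M)\{\theta_\pm(x,M)-B\}+\int_0^M\Big\{-q_\lambda'+\frac{q_\lambda g_0(x)}{G_0(I_\pm)}\Big\}(\theta_\pm-B)\,de\Big].$$

On $(0,e_0)$ we have $g_0(x)/G_0(I_\pm)\asymp1/e$. If $\alpha\le2$ and $\eta$ is small, then $-q_\lambda'\ge-Cq_\lambda$ there, so the weight in braces is nonnegative and this range contributes at most $0$. If $\alpha>2$, the weight is $O(e^{\alpha-3})$ and the contribution is at most $CB\eta^{\alpha-2}$.

The boundary term and the term with $q_\lambda'$ on $[e_0,M]$ add up to
$$q_\lambda(M)\theta_\pm(x,M)-\int_{e_0}^Mq_\lambda'\theta_\pm\,de-Bq_\lambda(e_0)\le\frac C{\eta e_0},$$
because $|q_\lambda'(e)|\lesssim1/e^{2}$.

The remaining integrand on $[e_0,M]$ is nonpositive. Keeping only $e>M_1$, we see that it contributes at most
$$-\frac{c_0B}2\,\frac{g_0(x)}{G_0(x)\{1-G_0(x)\}}\le-\frac{cB}{d(x)}.$$
Thus $cB\le C\eta^{-2}+CB\eta^{\alpha-2}1_{\{\alpha>2\}}$. For small $\eta$ this bounds $B$.

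Finally, take a weak-* limit point of $b$ in $L^\infty$ as $\lambda\downarrow0$. Along the subsequence, the averages $\bar b(I)$ converge boundedly and $q_\lambda\uparrow q$. So the limit solves the stated equation. ∎

### 5.3 Global bounds

Let $\|\psi\|_{C^1}=\sup_{(0,M_1)}(|\psi|+|\psi'|)$.

**Lemma 2.** *(i) $\|D\|_2\prec\delta^{a/2}$.*

*(ii) For deterministic $\psi\in C^1(0,M_1)$, $\int D\psi\,dx\prec n^{-1/2}\|\psi\|_{C^1}$.*

*Proof.* We use the usual device for convex models (van de Geer, 2000). For a distribution $G$ on $(0,M_1]$, put $y=G(I)/G_0(I)$ and
$$m_G=\frac{3-y}{1+y}=2-y+\frac{(1-y)^2}{1+y}.$$
Then $m_G\le1/y$, and $m_G$ is bounded and Lipschitz as a function of $\sqrt y$.

We first bound the bracketing entropy of $\{m_G\}$ in $L^2(P_0)$. Fix a small $r>0$. For $e\le r$ use the bracket $[-1,3]$, whose squared size is $O(r^a)$.

Next let $\rho=2^jr$, $j\ge0$, and $\rho<e\le2\rho$. Split $I$ at its first point $z$ of $\rho\mathbb Z$. There are $O(1/\rho)$ relevant points $z$. Round each mass $G((z-2\rho,z+2\rho])$ upward to a multiple $p_z$ of $\rho$. This costs entropy $O(\rho^{-1}\log(1/r))$, and $\sum_zp_z\lesssim1$.

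The functions $x\mapsto G((z,z+x])^{1/2}$ and $x\mapsto G((z-x,z])^{1/2}$ are monotone on $[0,2\rho]$ and bounded by $p_z^{1/2}$. By Theorem 2.7.5 of van der Vaart and Wellner (1996), they have brackets of squared $L^2(dx)$-size $(r/\rho)^2p_z\rho$, at an entropy cost of $O(\rho/r)$ each. Since $q\lesssim\rho^{a-2}$ in this range, we get brackets for $G(I)^{1/2}$ of squared $L^2(\mu)$-size $O(r^2\rho^{a-2})=O(r^a)$.

Summing over $j$, we find that the bracketing entropy of $\{m_G\}$ satisfies
$$H(x)\lesssim x^{-1/a}\log^C(2+1/x).$$
By Theorem 5.11 of van de Geer (2000), a uniformly bounded class with $L^2(P_0)$-norms at most $R$ and bracketing entropy $H$ satisfies
$$P\{\sqrt n\sup|\mathbb P_n-P_0|\ge z\}\le C\exp\{-z^2/(CR^2)\},\tag{8}$$
provided $C\big(R+\int_{z/(C\sqrt n)}^{CR}H^{1/2}\big)\le z\le\sqrt nR^2$.

(i) Let $\mathsf d(G)^2=P_0\{(1-y)^2/(1+y)\}$. Then $P_0m_G=1+\mathsf d(G)^2$ and $P_0(m_G-1)^2\le4\mathsf d(G)^2$. By (3),
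$$\mathsf d(\hat G_n)^2\le(P_0-\mathbb P_n)(m_{\hat G_n}-1).$$
Apply (8) to the shells $R/2<\mathsf d(G)\le R$, for dyadic $R\ge n^\tau\delta^{a/2}$, with $z=\sqrt nR^2/4$. The entropy integral is $O_\prec(R^{1-1/a})=o(z)$. Hence $\mathsf d(\hat G_n)\prec\delta^{a/2}$. The intervals with $e>M_1$ and $0<s<M_1$ show that $\|D\|_2\lesssim\mathsf d(\hat G_n)$.

(ii) Let $\|\psi\|_{C^1}=1$. Let $k$ be the primitive of $\psi$ with $\int k\,dG_0=0$, and take $b$ and $C$ from Lemma 1. Using (3) with $dG=(1\pm b/C)\,dG_0$ gives $\mathbb P_n[(1\pm\bar b/C)m_{\hat G_n}]\le1$. On the other hand, $m_G\ge2-y$ gives
$$P_0[(1\pm\bar b/C)m_{\hat G_n}]\ge1\mp C^{-1}\int k\,d\hat G_n=1\pm C^{-1}\int D\psi\,dx .$$
Now apply (8) to the classes $\{(1\pm\bar b/C)m_G\}$, with $R$ constant and $z=n^\tau$. ∎

The function $x\mapsto D(x)+x\|g_0\|_\infty$ is nondecreasing. Hence, on a cell $\Pi$ of length $\rho$,
$$\sup_\Pi|D|\lesssim\rho+\rho^{-1}\int_{\Pi^*}|D|\,dx,$$
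where $\Pi^*$ is the union of $\Pi$ and its two neighbors. By Lemma 2(i),
$$\sum_\Pi\rho\sup_\Pi D^2\prec\delta^a+\rho^2,\qquad\sum_\Pi\rho\sup_\Pi|D|\prec\delta^{a/2}+\rho,\qquad\|D\|_\infty\prec\delta^{1/3}.\tag{9}$$

### 5.4 An approximate solution of the integral equation

In this subsection and the next, $K$ may be any fixed function with support in $[-2,2]$ and a Lipschitz second derivative. We write $K_{t,r}(x)=K((x-t)/r)$.

Let $J'\Subset J$, and choose $z_0\in(0,1)$ such that the $6z_0$-neighborhood of $J'$ lies in $J$. For $x$ within $3z_0$ of $J'$, put
$$w(z)=\chi(2z/z_0),\qquad m(z)=\frac{q(|z|)}{|z|},\qquad\tilde\kappa(x,z)=\kappa(x,x+z)-\frac{m(z)}{g_0(x)}.$$
Since $\kappa(x,x+z)=m(z)/\int_0^1g_0(x+sz)\,ds$, we have for $|z|\le z_0$
$$|\tilde\kappa|+|\partial_x\tilde\kappa|\lesssim|z|^{a-2},\qquad|\partial_z\tilde\kappa|\lesssim|z|^{a-3},\qquad|\tilde\kappa(x,z)+\tilde\kappa(x,-z)|\lesssim|z|^{a-1}.\tag{10}$$
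Define the bounded function
$$\gamma(x)=\int\{1-w(z)\}\kappa(x,x+z)\,dz+\mathrm{p.v.}\!\int w(z)\tilde\kappa(x,z)\,dz$$
and, for $t\in J'$, the operators
$$L^0\phi(x)=\mathrm{p.v.}\!\int\{\phi(x)-\phi(x+z)\}w(z)m(z)\,dz,\qquad L_t=\frac{L^0}{g_0(t)}+\gamma(t).$$
The operator $L_t$ is the Fourier multiplier with symbol
$$\Psi_t(\xi)=\gamma(t)+\frac1{g_0(t)}\int(1-\cos z\xi)\,w(z)m(z)\,dz .$$

Recall that $m(z)=|z|^{\alpha-3}\ell(|z|)$, and that for $1\le\alpha<2$
$$c_\alpha:=\int(1-\cos z)|z|^{\alpha-3}\,dz=\frac\pi{\Gamma(3-\alpha)\sin(\pi\alpha/2)}.$$
So, as $|\xi|\to\infty$, uniformly in $t\in J'$ and for some $c>0$,
$$\Psi_t(\xi)=\begin{cases}c_\alpha\ell(0)|\xi|^{2-\alpha}/g_0(t)+O(\log|\xi|),&\alpha<2,\\2\ell(0)\log|\xi|/g_0(t)+O(1),&\alpha=2,\\c_E(t)+O(|\xi|^{-c}),&\alpha>2.\end{cases}\tag{11}$$
Fix $R_*\le z_0/4$ so small that $\Psi_t(\xi)\gtrsim|\xi|^{2-a}$ for $|\xi|\ge1/R_*$. For these $\xi$ we also have
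$$|\Psi_t^{(j)}(\xi)|\lesssim|\xi|^{2-a-j}\log|\xi|,\qquad j=1,2.\tag{12}$$
To see this, differentiate under the integral sign and split the integral with the cutoff $\chi(z\xi)$. Bound the inner part directly, and integrate the outer part by parts $j$ times.

Call $\phi$ an *$R$-atom* if $\phi=\Phi'$, where $\Phi$ is supported in an interval $Q$ of length $2R$, $\Phi''$ is Lipschitz, and $\|\Phi^{(j)}\|_\infty\le R^{2-j}$ for $0\le j\le3$.

**Lemma 3.** *For $t\in J'$ and $\delta\le r\le R_*/4$ there is a deterministic function $\phi_{t,r}$ with the following properties.*

*(i) It is a linear combination of $O(n)$ $R$-atoms supported within $2z_0$ of $t$, where $R=2^jr\in[r,R_*]$. The absolute values of the coefficients at scale $R$ have sum $O_\prec(rR^{-1-a})$. In particular*
$$\|\phi_{t,r}\|_1\prec r^{2-a},\qquad\|\phi_{t,r}\|_\infty\prec r^{1-a},\qquad\|\theta_{\phi_{t,r}}\|_\infty\prec r^{-a}.$$

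*(ii) On $(0,M_1)$ we have $L\phi_{t,r}=K_{t,r}'+\psi_1+\psi_2$, where $\psi_1$ is supported in $J$, $\|\psi_1\|_1\prec r+\delta/r$ and $\|\psi_2\|_{C^1}\prec r^{2-a}$.*

*(iii) For $s,t\in J'$,*
$$P_0\theta_{\phi_{s,r}}\theta_{\phi_{t,r}}=\frac1{2\pi r}\int\frac{\chi_*(\xi/r)}{\Psi_s(\xi/r)}\,\xi^2|\hat K(\xi)|^2\cos\frac{\xi(t-s)}r\,d\xi+O_\prec\big(r^{1-a}(r+\delta/r)\big).$$
*Here $0\le\chi_*\le1$, with $\chi_*(\xi)=0$ for $|\xi|\le1/R_*$ and $\chi_*(\xi)=1$ for $4/R_*\le|\xi|\le1/\delta$. In particular $P_0\theta_{\phi_{t,r}}^2\prec r^{1-a}$.*

*Proof. Step 1: one atom.* Let $\phi=\Phi'$ be an $R$-atom with $\delta\le R\le R_*$. Within distance $2R$ of $Q$, bounding second differences gives $|L^0\phi|\prec R^{a-1}$. At distance $z>2R$, integration by parts gives $|L^0\phi|\lesssim R^3z^{a-4}$. Hence
$$\|L_t\phi\|_1\prec R^a,\qquad\int\{R+\operatorname{dist}(x,Q)\}\,|L^0\phi(x)|\,dx\prec R^{1+a}.\tag{13}$$

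Suppose that $Q$ lies within $2z_0$ of $t$. The function
$$\psi_2(x)=-\int\{1-w(y-x)\}\kappa(x,y)\phi(y)\,dy$$
satisfies $\|\psi_2\|_{C^1}\lesssim R^2$.

Let $\gamma_R$ be defined as $\gamma$, with the range $|z|<R$ left out of the second integral. By (10), $|\gamma_R-\gamma|\lesssim R^a$, and $\gamma_R$ has Lipschitz constant $O_\prec(1)$. The function $\psi_1=L\phi-L_t\phi-\psi_2$ is supported within $z_0$ of $Q$, and there it equals
$$\begin{aligned}&\Big\{\frac1{g_0(x)}-\frac1{g_0(t)}\Big\}L^0\phi(x)+\{\gamma_R(x)-\gamma(t)\}\phi(x)\\&\qquad+\int_{|z|<R}\{\phi(x)-\phi(x+z)\}\,w\tilde\kappa\,dz-\int_{|z|>R}\phi(x+z)\,w\tilde\kappa\,dz .\end{aligned}$$
By (10), the third term has $L^1$-norm $O(\|\phi'\|_1R^a)$. After integration by parts, the fourth has norm $O_\prec(\|\Phi\|_1R^{a-2})$. Both are $O_\prec(R^{1+a})$. Using (13) for the first term and the bounds on $\gamma_R$ for the second, we obtain
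$$\|\psi_1\|_1\prec R^a\{R+\operatorname{dist}(t,Q)\}.\tag{14}$$

*Step 2: construction.* Choose $R_-\in(\delta/2,\delta]$ and $R_+\in(R_*/2,R_*]$ of the form $2^jr$, $j\in\mathbb Z$. Put $\chi_*(\xi)=\chi(R_-\xi)-\chi(R_+\xi)$, and define $U$ by $\hat U=\chi_*/\Psi_t$. Then $U=\sum_RU_R$, summed over $R=2^jr\in[R_-,R_+)$, where
$$\hat U_R(\xi)=\{\chi(R\xi)-\chi(2R\xi)\}/\Psi_t(\xi).$$
By (12) and two integrations by parts,
$$|U_R^{(j)}(x)|\prec R^{1-a-j}(1+|x|/R)^{-2},\qquad0\le j\le3 .$$

Let $\Phi_R=U_R*K_{t,r}$ for $R>r$, and $\Phi_r=\sum_{R\le r}U_R*K_{t,r}$. Differentiating $U_R$ in the first case and $K_{t,r}$ in the second, we get
$$|\Phi_R^{(j)}(x)|\prec rR^{1-a-j}(1+|x-t|/R)^{-2},\qquad R\ge r,\quad0\le j\le3 .$$
Apply a smooth partition of unity at scale $R$ to $\Phi_R$. This writes $(U*K_{t,r})'$ as a combination of $R$-atoms centered at $t+iR$, $i\in\mathbb Z$, with coefficients $O_\prec(rR^{-1-a}(1+|i|)^{-2})$. Let $\phi_{t,r}$ consist of the terms with $|i|R\le z_0$. Then (i) holds.

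The discarded part has supremum norm $O_\prec(r)$. By (13), its image under $L_t$ has $L^1$-norm $O_\prec(r)$.

The Fourier transform of $L_t(U*K_{t,r})'$ is $\chi_*$ times that of $K_{t,r}'$. In $L^1$, the cutoff at high frequencies changes $K_{t,r}'$ by $O(\delta\|K_{t,r}''\|_1)=O(\delta/r)$. The cutoff at low frequencies changes it by $O(\|K_{t,r}\|_1)=O(r)$. So $L_t\phi_{t,r}-K_{t,r}'$, which is supported in $J$, has $L^1$-norm $O_\prec(r+\delta/r)$. Summing (14) and the bound for $\psi_2$ over the atoms gives (ii).

The left side of (iii) equals $\int\phi_{s,r}L\phi_{t,r}\,dx$. By (i), (ii) and the bound on the discarded part, this differs from $\int(U*K_{s,r})'K_{t,r}'\,dx$, with $U$ constructed at $s$, by at most the stated error. Parseval's identity finishes the proof. ∎

### 5.5 Linearization

**Lemma 4.** *Let $J'\Subset J$. Let $\varepsilon\ge\delta$ be deterministic, and suppose that $\sup_J|D|\le\varepsilon$ w.h.p. There is a constant $C_0$ such that, for $t\in J'$ and $C_0\varepsilon\le r\le R_*/4$,*
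$$\int K_{t,r}\,dD+\mathbb P_n\theta_{\phi_{t,r}}\prec\varepsilon(\varepsilon/r)^{a/2}+\varepsilon r+n^{-1/2}r^{1-a/2}.$$

*Proof.* By Lemmas 3(ii) and 2(ii),
$$\int K_{t,r}\,dD=-\int DK'_{t,r}\,dx=-\mathcal E(D,\phi_{t,r})+O_\prec\big(\varepsilon r+\varepsilon\delta/r+n^{-1/2}r^{2-a}\big).$$
By Lemma 3(i), it therefore suffices to show, for each of the $R$-atoms $\phi$ occurring there, that
$$\mathcal E(D,\phi)-\mathbb P_n\theta_\phi\prec B:=\varepsilon^{1+a/2}R^{a/2}+n^{-1/2}R^{1+a/2}.\tag{15}$$

Put $b=\phi'/g_0$ and $\theta=\theta_\phi=\bar b$. Then
$$|b|\lesssim1,\qquad|b'|\lesssim1/R,\qquad\int b\,dG_0=0,\qquad|\theta(I)|\lesssim\min(1,R/e).$$
Let $b_0$ be the tent function of height one on $Q$. For large $C_0$ we have $\int b_0\,d\hat G_n\asymp R$, while $|\int b\,d\hat G_n|=|\int b\,dD|\lesssim\varepsilon$. So there is a random $\nu=O(\varepsilon/R)$ with $\int(b-\nu b_0)\,d\hat G_n=0$. Define
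$$\Delta(I)=\int_I\{b-\nu b_0-\theta(I)\}\,d\hat G_n=\int_I\{b-\theta(I)\}\,dD-\nu\int_Ib_0\,d\hat G_n .$$
This vanishes unless $I$ has an endpoint in $Q$, and we restrict attention to such $I$.

By (3), $\mathbb P_n[\Delta/\hat G_n(I)]=-\mathbb P_n\theta$. Also $\int\Delta\,d\mu=-\mathcal E(D,\phi)$. Thus
$$\mathcal E(D,\phi)-\mathbb P_n\theta=\mathbb P_n\frac{\Delta}{\hat G_n(I)}-\int\Delta\,d\mu .\tag{16}$$

*Short intervals.* For $e\le C_0\varepsilon$ we have $|\Delta|\lesssim(\varepsilon/R)\hat G_n(I)$. These intervals have mass $O_\prec(R\varepsilon^a)$, both under $\mathbb P_n$ and under $\hat G_n(I)\,d\mu$. They contribute $O_\prec(\varepsilon^{1+a})=O_\prec(B)$ to (16).

From now on, all integrands are restricted to $e>C_0\varepsilon$. Then $\hat G_n(I)\ge G_0(I\cap J)-2\varepsilon\gtrsim e$, and what remains of (16) is
$$(\mathbb P_n-P_0)\frac\Delta{G_0(I)}-\mathbb P_n\frac{\Delta\,D(I)}{G_0(I)\hat G_n(I)}.\tag{17}$$

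*The second term of (17).* Let $D^*=|D(y)|$ if $I$ has an endpoint $y\notin J$, and $D^*=0$ otherwise. Then $|D(I)|\le2\varepsilon+D^*$. Integration by parts gives $|\Delta|\lesssim\varepsilon\min(e/R,1)+RD^*$. Since $D^*\ne0$ implies $e\gtrsim1$, the term is bounded by a constant times
$$\mathbb P_n\big[\varepsilon^2\min(e/R,1)/e^2\big]+\mathbb P_n\big[\varepsilon D^*+R(D^*)^2\big].$$
By (4), the first expression is $O_\prec(\varepsilon^2R^{a-1})$.

For the second, the intervals with one endpoint in $Q$ and the other in a given cell of length $\delta$ have $\mathbb P_n$-mass $O_\prec(R\delta)$. So (9) gives the bound $O_\prec(R\varepsilon\delta^{a/2}+R^2\delta^a)$. All these bounds are $O_\prec(B)$.

*The first term of (17).* It equals $\int Y\,dD-\nu\int Y_0b_0\,d\hat G_n$, where
$$Y(x)=(\mathbb P_n-P_0)\frac{1_I(x)\{b(x)-\theta(I)\}}{G_0(I)},\qquad Y_0(x)=(\mathbb P_n-P_0)\frac{1_I(x)}{G_0(I)}.$$
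Both integrands are deterministic.

For $x\in Q$, the integrand of $Y_0$ is $O(1/\varepsilon)$, and its second moment is at most $C\int_\varepsilon^M\min(e,R)e^{a-3}\,de\prec R^{a-1}$. Hence
$$\nu\int Y_0b_0\,d\hat G_n\prec\varepsilon(R^{a-1}/n)^{1/2}+1/n\lesssim B .$$

Next consider the increment of the integrand of $Y$ between two points of a cell $\Pi$ of length $\varepsilon$, at distance $z$ from $Q$.

Suppose first that $z\le R$. The increment is $O(1/R)$. Intervals containing just one of the two points contribute at most $C\varepsilon\int\min(e/R,1)^2e^{a-3}\,de\prec\varepsilon R^{a-2}$ to its second moment. Intervals containing both contribute $O_\prec((\varepsilon/R)^2R^{a-1})$, which is no larger.

If $z>R$, the increment is $O(R/z^2)$ and its second moment is $O(\varepsilon R^3z^{a-5})$.

In both cases (4) gives
$$\operatorname{osc}_{\bar\Pi}Y\prec\Big(\frac{\varepsilon R^{a-2}}n\Big)^{1/2}(1+z/R)^{-(5-a)/2}+\frac1{nR}(1+z/R)^{-2}.$$

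Now apply (5) with $v=D$. For cells contained in $J$, the factor in braces in (5) is $O(\varepsilon)$. These cells contribute
$$O_\prec\big((\varepsilon R^a/n)^{1/2}+1/n\big)=O_\prec(B).$$
For the other cells $z\gtrsim1$, so the oscillation is $O_\prec((\varepsilon R^3/n)^{1/2})$. By Lemma 2(i), their factors have sum $O_\prec(1+\delta^{a/2}/\varepsilon)$. They contribute
$$O_\prec\big((\varepsilon R^3/n)^{1/2}+n^{-1/2}R^{3/2}\delta^{(a-1)/2}\big)=O_\prec(B).$$
This proves (15). ∎

### 5.6 The supremum distance

**Lemma 5.** *For every compact interval $J\subset(0,M_1)$, $\sup_J|D|\prec\delta$.*

*Proof.* Let $u=n^\tau$, with $\tau>0$ small and fixed, and let $J'\Subset J$. We show that, for deterministic $\varepsilon$ with $\delta u^8\le\varepsilon\le u^{-7}$,
$$\sup_J|D|\le\varepsilon\ \text{ w.h.p.}\quad\Longrightarrow\quad\sup_{J'}|D|\le\varepsilon u^{-1/5}\ \text{ w.h.p.}\tag{18}$$
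By (9) we can start with $\varepsilon=\delta^{1/4}$. After $O(1/\tau)$ applications of (18), on nested intervals chosen in advance, we reach the bound $\delta u^8$. Since $\tau$ is arbitrary, this proves the lemma.

So assume the left side of (18). Choose $J'\Subset J_1\Subset J_2\Subset J_3\Subset J$, and put $r=\varepsilon u^2$ and $R=\varepsilon u^3$. Since $R^2\le\varepsilon/u$,
$$\delta^{a/2}\le\varepsilon R^{a-2}.\tag{19}$$

*Step 1: local averages of $D$ are smaller than $\varepsilon$.* Let $\Lambda$ be a smooth even probability density supported in $[-1,1]$, and let $\Lambda_s(x)=\Lambda(x/s)/s$. Apply Lemma 4 to the kernel with derivative $\Lambda_1-\Lambda_2$, at the scales $s=2^jr\in[r,1/u]$. By (4) and Lemma 3,
$$\mathbb P_n\theta_{\phi_{t,s}}\prec(s^{1-a}/n)^{1/2}+s^{-a}/n\lesssim\delta .$$
Therefore $D*(\Lambda_s-\Lambda_{2s})(t)\prec\varepsilon/u$ for $t\in J_3$. For $s\asymp1/u$, Lemma 2(ii) gives $D*\Lambda_s(t)\prec n^{-1/2}u^2\le\varepsilon/u$. Telescoping, and using a fine grid of values of $t$, we get
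$$\sup_{J_3}|D*\Lambda_r|\prec\varepsilon/u .$$

Let $\kappa_R(x,y)=\{1-\chi(|x-y|/R)\}\kappa(x,y)$. For $x\in J_1$, split $\kappa_R(x,\cdot)=\psi+\tilde\psi$ by a fixed smooth cutoff, with $\psi$ supported in $J_3$ and $\tilde\psi=0$ on $J_2$. Then
$$\|\psi\|_1\prec R^{a-2},\qquad\|\psi'\|_1\prec R^{a-3},\qquad\|\tilde\psi\|_{C^1}\lesssim1 .$$
We have $\int D\psi=\int(D*\Lambda_r)\psi+O(\varepsilon r\|\psi'\|_1)$, and Lemma 2(ii) applies to $\tilde\psi$. Using a fine grid of values of $x$, we obtain the first of the bounds
$$\sup_{x\in J_1}\Big|\int\kappa_R(x,y)D(y)\,dy\Big|\prec R^{a-2}\,\frac\varepsilon u,\qquad\inf_{x\in J_1}\int\kappa_R(x,y)\,dy\gtrsim R^{a-2}.\tag{20}$$
The second follows from $\ell(0)>0$ if $\alpha<2$, and from $P(E>M_1)>0$ otherwise.

*Step 2: truncating the MLE.* Let $\zeta$ be a smooth function with values in $[0,1]$, equal to $0$ on $J'$ and to $1$ outside $J_1$. Fix a sign $\pm$, put $k_0=\varepsilon u^{-1/4}$, and let $k\in[k_0,2k_0]$. Define
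$$A_k=\{x\in J:\pm D(x)-\varepsilon\zeta(x)>k\},\qquad v=\pm(\pm D-\varepsilon\zeta-k)_+1_J .$$
Then $A_k\subset J_1$ and $|v|\le\varepsilon$.

The function $\bar G=G_0\pm\varepsilon\zeta$ is increasing on $J$. On $J$, the function $\hat G_n-v$ equals $\min(\hat G_n,\bar G+k)$ or $\max(\hat G_n,\bar G-k)$, according to the sign. So $\hat G_n-v$ is a distribution function, and (3) gives
$$v(I)\le\hat G_n(I),\qquad\mathbb P_n\frac{v(I)}{\hat G_n(I)}\ge0 .\tag{21}$$

Recall that $D$ decreases at a bounded rate. So, for a suitable constant $C$, every point of $A_k$ is an endpoint of an interval of length $\delta$ contained in $A_{k-C\delta}$. Let $\mathcal A=|A_{k-C\delta}|$ be the Lebesgue measure of the latter set. Then $A_k$ meets $O(\mathcal A/\delta)$ cells of length $\delta$.

The negative variation of $v$ has a bounded density, which vanishes almost everywhere outside $A_k$. Since $\int dv=0$,
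$$\int|dv|\lesssim\mathcal A,\qquad\int|v|\,dx\le\varepsilon\mathcal A.\tag{22}$$

Put $\omega(I)=\{1-\chi(e/R)\}/G_0(I)^2$. The second inequality in (21) reads $T_5\le T_1+T_2+T_3+T_4$, where
$$T_1=\mathbb P_n\frac{1_{\{e\le\delta\}}v(I)}{\hat G_n(I)},\qquad T_2=\mathbb P_n\frac{1_{\{e>\delta\}}v(I)}{G_0(I)},$$
$$T_3=\mathbb P_n\Big[1_{\{e>\delta\}}\chi(e/R)\Big\{\frac{v(I)}{\hat G_n(I)}-\frac{v(I)}{G_0(I)}\Big\}\Big],$$
$$T_4=\mathbb P_n\frac{\omega\,v(I)D(I)^2}{\hat G_n(I)},\qquad T_5=\mathbb P_n[\omega\,v(I)D(I)].$$
We compare these terms with
$$\Theta=R^{a-2}\varepsilon^2u^{-1}\mathcal A .$$

*Step 3: the terms $T_1$, $T_2$ and $T_3$.* The intervals with $e\le\delta$ and an endpoint in a given cell of length $\delta$ have $\mathbb P_n$-mass $O_\prec(1/n)$. By (21), $(T_1)_+\prec\delta^a\mathcal A\le\Theta$.

Next, $T_2=\int Z\,dv$, with
$$Z(x)=(\mathbb P_n-P_0)\big[1_{\{e>\delta\}}1_I(x)/G_0(I)\big].$$
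Over a cell of length $\varepsilon$ in $J$, the increments of this integrand are $O(1/\delta)$ and have second moment $O_\prec(\varepsilon\delta^{a-2})$. By (4), (5) and (22),
$$T_2\prec\delta^a(\varepsilon/\delta)^{1/2}\mathcal A\le\varepsilon^a(\delta/\varepsilon)^{1/2}\mathcal A\le\Theta .$$

The intervals contributing to $T_3$ lie in $J$, where $v$ is a nondecreasing function of $\hat G_n-\bar G$. Hence $v(I)\{\hat G_n(I)-\bar G(I)\}\ge0$, and
$$\frac{v(I)}{\hat G_n(I)}\le\frac{v(I)}{\bar G(I)}\le\frac{v(I)}{G_0(I)}+C\varepsilon\frac{|v(I)|}{G_0(I)}.$$
By (4), $\sup_{x\in J_2}\mathbb P_n[1_{\{\delta<e\le2R\}}1_I(x)/G_0(I)]\prec R^a$. With (22) this gives $(T_3)_+\prec\varepsilon R^a\mathcal A\le\Theta$.

*Step 4: the terms $T_4$ and $T_5$.* Let $(x,y)$ run through the two orderings of the endpoints of $I$. Since $vD\ge k|v|$,
$$v(I)D(I)=\sum_{(x,y)}v(x)\{D(x)-D(y)\}\ge\sum_{(x,y)}F(x,y),\qquad F(x,y)=k|v(x)|-v(x)D(y).$$
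By (20) and (22),
$$P_0\Big[\omega\sum F\Big]=\iint F\kappa_R\,dy\,dx\ge ckR^{a-2}\int|v|\,dx-O_\prec(\Theta).\tag{23}$$

To replace $P_0$ by $\mathbb P_n$, use cells of length $\rho=(\delta\varepsilon)^{1/2}$. Consider a cell $\Pi$ meeting $J_1$, and a cell $\Pi'$ at distance $e\in[R/2,M]$ from it. Since $n\rho^2e^{a-1}\ge(\rho/\delta)^2$, (4) gives
$$(\mathbb P_n-P_0)[\omega1_{\Pi\times\Pi'}]\prec(\delta/\rho)\,\rho^2e^{a-3},\qquad(\mathbb P_n+P_0)[\omega1_{\Pi\times\Pi'}]\prec\rho^2e^{a-3}.\tag{24}$$
By (22),
$$\sum_\Pi\rho\sup_\Pi|v|\lesssim\varepsilon\mathcal A,\qquad\sum_\Pi\rho\operatorname{osc}_\Pi v\lesssim\rho\mathcal A .$$
For fixed $\Pi$ we have
$$\begin{aligned}\sum_{\Pi'}\rho\,e^{a-3}\big(\varepsilon+\sup_{\Pi'}|D|\big)&\prec\varepsilon R^{a-2},\\ \sum_{\Pi'}\rho\,e^{a-3}\operatorname{osc}_{\Pi'}D&\prec\rho R^{a-2},\\ \sum_{\Pi'}\rho\,e^{a-4}\big(\varepsilon^2+\sup_{\Pi'}D^2\big)&\prec\varepsilon^2R^{a-3}.\end{aligned}$$
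For the cells $\Pi'\subset J$, this holds because $|D|\le\varepsilon$ on $J$ and $D$ has variation $O(s)$ on subintervals of $J$ of length $s\ge\varepsilon$. For the other cells $e\gtrsim1$, and we use (9), (19) and $\int|dD|\le2$.

Combining these estimates with (24), we obtain $T_4\prec\varepsilon^3R^{a-3}\mathcal A\le\Theta$ and
$$(\mathbb P_n-P_0)\Big[\omega\sum F\Big]\prec\sum_{\Pi,\Pi'}\rho^2e^{a-3}\Big\{\frac\delta\rho\sup_{\Pi\times\Pi'}|F|+\operatorname{osc}_{\Pi\times\Pi'}F\Big\}\prec R^{a-2}\Big(\frac{\delta\varepsilon^2}\rho+\rho\varepsilon\Big)\mathcal A\lesssim\Theta .$$

*Step 5: iteration over the levels.* Steps 3 and 4, together with (23), give $kR^{a-2}\int|v|\,dx\prec\Theta$. Put $\eta=\varepsilon u^{-1/2}$, so that $\eta\ge C\delta$ for large $n$. Then
$$\eta\,|A_{k+\eta}|\le\int|v|\,dx\prec\varepsilon u^{-3/4}|A_{k-\eta}| .$$
Hence $|A_{k+\eta}|\le u^{-1/5}|A_{k-\eta}|$ w.h.p.

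Apply this $\lceil5/\tau\rceil$ times, starting at $k=k_0$. Since $\eta=o(k_0)$, we get $|A_{3k_0/2}|\le M_1/n<\delta$ w.h.p. A point of $A_{2k_0}$ would produce an interval of length $\delta$ in $A_{3k_0/2}$. So $A_{2k_0}$ is empty w.h.p., for both signs, and (18) follows. ∎

### 5.7 Proofs of the main results

*Proof of Theorem 1.* By Lemma 5, we may apply Lemma 4 with $r=h$, with $J$ as the inner interval, and with $\varepsilon=n^{\tau'}\delta$ for arbitrarily small $\tau'>0$. Write $\vartheta_t=-h^{(a-1)/2}\theta_{\phi_{t,h}}$. Uniformly in $t\in J$,
$$\begin{aligned}&\sqrt{nh^{1+a}}\,\{\tilde g_{nh}(t)-K_h*g_0(t)\}\\&\qquad=\sqrt n\,\mathbb P_n\vartheta_t+O_\prec\big((\delta/h)^{1/2}+\delta\sqrt{nh^{1+a}}+h^{1/2}\big).\end{aligned}\tag{25}$$
By (1), the remainder is $O_\prec(n^{-c})$ for some $c>0$. The variables $\vartheta_t$ are centered, and
$$\|\vartheta_t\|_\infty^2/n\prec(nh^{1+a})^{-1}\le n^{-c}.\tag{26}$$

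Insert (11) in Lemma 3(iii) on the range $n^{-c'}\le|\xi|\le n^{c'}$, with $c'>0$ small. Outside this range use $\Psi_s(\xi/h)\gtrsim|\xi/h|^{2-a}$ and $|\hat K(\xi)|\lesssim(1+|\xi|)^{-3}$. For $\alpha\ne2$ this gives, after decreasing $c$,
$$P_0\vartheta_s\vartheta_t=\sigma^2(s)\,\varrho\Big(\frac{t-s}h\Big)+O(n^{-c}),\qquad\varrho(x)=\frac{\int|\xi|^a\hat K(\xi)^2\cos(x\xi)\,d\xi}{\int|\xi|^a\hat K(\xi)^2\,d\xi}.\tag{27}$$
For $\alpha=2$, the same argument on the range $|\log|\xi||\le(\log n)^{1/2}$ gives $\log(1/h)P_0\vartheta_t^2\to\sigma^2(t)$. Part (i) follows from (25), (26) and Lindeberg's theorem.

For (ii), note that $\varrho(x)=1-\lambda_Kx^2/2+o(x^2)$ as $x\to0$. Also $\varrho(x)=O(1/|x|)$ at infinity, because the spectral density has an integrable derivative. Let $X$ be a centered stationary Gaussian process with covariance $\varrho$. By these two properties, the limit asserted in (ii) holds for $\sup_{t\in J}|X(t/h)|$; see Leadbetter et al. (1983, Theorem 8.2.7 and Section 11.1).

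Replace $J$ by a grid of mesh $n^{-3}$. This changes the suprema of $|X_n|$ and of $|X(\cdot/h)|$ by $O_p(n^{-1})$. Indeed, $X_n$ has Lipschitz constant $O(n^{3/2})$, and for $X$ we apply the Cauchy–Schwarz inequality to $X'$. On the grid, (25) holds at all points simultaneously, with a remainder that is $o_p(1/a_n)$.

Since $\sigma$ is positive and Lipschitz on $J$ and $x\varrho(x)$ is bounded, (27) shows that the covariances of $\vartheta_t/\sigma(t)$ differ from those of $X(t/h)$ by $O(n^{-c})$.

We now use two results of Chernozhukov et al. (2017, Proposition 2.1; 2015, Theorem 2). Both concern centered vectors in $\mathbb R^p$ whose variances are bounded away from $0$ and $\infty$.

- For i.i.d. vectors with coordinates bounded by $B_n$, the maximum coordinate of the normalized sum is within Kolmogorov distance $C\{B_n^2\log^7(pn)/n\}^{1/6}$ of that of a Gaussian vector with the same covariance matrix.
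- If the covariances of two Gaussian vectors differ by at most $\Delta$, their maxima are within Kolmogorov distance $C\Delta^{1/3}\{1\vee\log(p/\Delta)\}^{2/3}$.

We apply them to the coordinates $\pm\vartheta_t/\sigma(t)$, with $t$ in the grid, so that $p=O(n^3)$. By (26) and (27), both distances tend to zero. Since the Gumbel law is continuous, (ii) follows. ∎

*Proof of Theorem 2.* Take $h=s_n^{1/2}$ and a smooth $\Phi$ of compact support with $\Phi'(0)=1$. Put $G_1=G_0+\phi$, where $\phi(x)=2ch^3\Phi((x-t)/h)$. For small $c$ and large $n$, the density $g_1$ belongs to the class in the theorem, and $g_1(t)-g_0(t)=2cs_n$.

The $\chi^2$-divergence for one observation is
$$\mathcal E(\phi,\phi)\lesssim c^2h^7\int_0^M\min(e/h,1)^2e^{\alpha-3}\,de\lesssim c^2/n .$$
For small $c$, the total variation distance between the two laws of the sample is therefore at most $1/2$. Le Cam's two-point argument gives the result. ∎

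*Proof of Corollary 1.* For the triweight kernel, $\int x^2K(x)\,dx=1/9$, and
$$\hat K(\xi)=105\sqrt{\pi/2}\;\xi^{-7/2}\mathcal J_{7/2}(\xi),\qquad\xi>0,$$
where $\mathcal J_\nu$ is the Bessel function of the first kind. The Weber–Schafheitlin formula states that, for $0<p<2\nu+1$,
$$\int_0^\infty\xi^{-p}\mathcal J_\nu(\xi)^2\,d\xi=\frac{\Gamma(p)\,\Gamma(\nu+\frac{1-p}2)}{2^p\,\Gamma(\frac{1+p}2)^2\,\Gamma(\nu+\frac{1+p}2)} .$$
Taking $p=6$ and $p=4$ gives $\int|\xi|\hat K^2=49/6$ and $\int|\xi|^3\hat K^2=245/4$. This yields $\sigma^2(t)$ and $\lambda_K$.

Parts (i) and (ii) follow from Theorem 1(i) and (2). In (iii), the normalized bias is $O(n^{1/2}h^3)$, and $\sup_J|\tilde g_{nh}/g_0-1|=O_p(n^{-c})$ by Theorem 1(ii). Both errors are $o_p(1/\log n)$, so the coverage probability follows from Theorem 1(ii). ∎
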